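# PRODUCTS OF FEATURES COMPETE WITH ALL MONOTONE NETWORKS FOR OBJECT DETECTION IN CLUTTER

Claude

*Autonomous unpublished manuscript*

**Abstract.** An object activates a random set of binary features whose law is arbitrary and unknown, and independent clutter activates each feature with probability $q$. We give an algorithm which grows products of features from cluttered examples and detects the object as well as the best monotone network of size $s$, up to an error $\varepsilon$. The network may have any depth, shared parts, and arbitrary monotone real gates. Its one handicap is that its false alarms are counted at a clutter density $p=q^{1-\gamma}$, with $p/q$ at least of order $\log^2(s/\varepsilon)$. The running time is nearly linear in the number of features and polynomial in $1/q$ and $(s/\varepsilon)^{1/\gamma}$. We then prove that $s^{\Omega(1/\gamma)}$ examples are necessary for small $\gamma$, and that exponentially many are necessary when $p=q$.

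**Key words.** feature construction, object detection, monotone real circuits, agnostic learning, spread lemma, frequent itemsets

**AMS subject classifications.** 62H30, 68Q32, 68Q06, 68T10, 60C05

## 1. Introduction.

This paper concerns the strength of classifiers made of products of elementary features, and the time needed to find such products. We show that, for the detection of an object in sparse independent clutter, they compete with hierarchical models of any depth and can be learned in polynomial time.

The question comes from the work of Gadat [17]. There, a forest of features evolves by buddings and cuts, each tree is evaluated as the product of its variables, and the forest feeds a standard classifier. In the synthetic experiment a class is a random set of active features planted in noise. In the face experiment, products of edge detectors are credited with the rejection of the background. The analysis of [17] is about the equilibrium of the search. It does not compare the resulting classifier with other detectors, and it gives no running time.

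Both points are delicate. A tree evaluated as a product loses its hierarchy, whereas the compositional models of vision [18], [31] owe their strength to the alternation of products with sums or maxima and to the reuse of parts. A small model of that kind describes exponentially many poses. Moreover, $d$ features have about $d^k$ products of order $k$, and we will have to let $k$ grow.

Our result is the following (Theorem 5.1). Let the clutter have density $q$, and put $p=q^{1-\gamma}$. Suppose that some monotone network of size $s$ misses the object with probability $\alpha$ and accepts clutter of density $p$ with probability $\beta$. If $p/q\ge c_0\ln^2(s/\varepsilon)$, then with high probability we learn, in time
$$d\log d\cdot q^{-O(1)}(s/\varepsilon)^{O(1/\gamma)},$$
a detector whose miss and false alarm probabilities at density $q$ add up to at most $\alpha+\beta+\varepsilon$. Nothing is assumed about the law of the object, and the learner sees neither the network nor a clean object. The exponent $\gamma$ plays the role of a margin. It cannot be dispensed with, and the exponent $1/\gamma$ has the right order (Corollary 6.2).

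Arrangements of edges which are common on the object and rare on the background were developed by Amit and Geman [3] and Fleuret and Geman [15]; they are the suspicious coincidences of Barlow [4]. Known guarantees for finding them restrict the law of the data. Greedy feature construction learns DNF formulas when the inputs have a randomly perturbed product law [19]. The cost of learning mixtures of subcubes [12] grows with the number of components, which is here the number of poses. The Apriori search [1] lists all frequent sets, however numerous, and random intersection trees [29] need a sufficiently prevalent pattern. On the side of general monotone classifiers, the Fourier method takes time $2^{\tilde O(\sqrt d)}$ under a product law [8], and small monotone circuits are hard to learn under standard assumptions [14], [10]. To our knowledge, ours is the first polynomial time guarantee against monotone circuits of unrestricted depth in which one class has an arbitrary law.

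The proof starts from a tool designed for lower bounds, the approximation method of Razborov [26], in the form based on robust sunflowers [28], [11], [6], [30]. The closest result is the criterion of Cavalar, Borém Fabris, Mukhopadhyay, Srinivasan, and Yehudayoff [9, Theorem 3.3]. Read in the contrapositive, it says that a small AND/OR circuit can detect an object only if some short product is overrepresented. We need a version with real gates, and with a gain inversely proportional to the false alarm rate. Real gates have been handled in lower bounds before; see [24], [21].

Such a statement leaves a search through $d^k$ products, and two further arguments remove it. The first is an identity which recovers, from cluttered examples, the frequency of a product among the clean objects that the current classifier misses. The second shows that if too many products are frequent, then a polynomial number of them, chosen arbitrarily, already make a good test. The growth of the forest can therefore be stopped at a prescribed size.

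Section 2 sets up the model. Section 3 proves the existence of suspicious products, and section 4 deals with the search. The algorithm and the main theorem are in section 5, the lower bound is in section 6, and section 7 indicates what is left open.

## 2. Notation and model.

**2.1. Signals and clutter.** A signal is the set $I\subset[d]=\{1,\dots,d\}$ of its active features. The elementary features are $X^i(I)=\mathbb 1_{i\in I}$. For $T\subset[d]$, the product $X^T=\prod_{i\in T}X^i$ is the indicator of $T\subset I$. As in [17], a *budding* of two products forms the union of their sets of variables, and a family of products is called a *forest*.

We write $W_p$ for a random set which contains each element independently with probability $p$. The background signal is $W_q$. The object signal is
$$I^+=G\cup W_q,$$
where the *pattern* $G$ is independent of $W_q$ and has an arbitrary law $\nu$. This law accounts for poses, deformations, occlusions, and failures of the detectors, and it may charge the empty set. For a classifier $h$ with values in $\{0,1\}$, put
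$$\mathcal R_p(h)=\mathbf P(h(I^+)=0)+\mathbf P(h(W_p)=1).$$
The true risk is $\mathcal R_q(h)$. An *example* is an independent copy of $I^+$.

**2.2. Monotone networks.** The likelihood ratio of the two classes is $\sum_{G\subset I}\nu(G)q^{-|G|}$, which increases with $I$. It is thus natural to compete with monotone computations.

DEFINITION 2.1 (monotone network). *A monotone network $C$ of size $s$ is a sequence $g_1,\dots,g_s$ of real functions of the signal. Each $g_j$ is a constant, an elementary feature, or of the form $\varphi_j(g_a,g_b)$ with $a,b<j$ and $\varphi_j:\mathbb R^2\to\mathbb R$ nondecreasing in each argument. The output $C=g_s$ takes its values in $\{0,1\}$.*

These are the monotone real circuits of [24]. They include AND/OR graphs, max-sum and sum-product models with nonnegative feature weights, and neural networks with nonnegative weights and nondecreasing activations. In each case $s$ is proportional to the number of connections. Our benchmark is
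$$\mathrm{opt}_p(s)=\min\{\mathcal R_p(C):\ C\text{ a monotone network of size at most }s\}.$$

*Example 2.2.* Attach features to the edges of an unknown layered graph with $L$ layers of edges, $N$ vertices per layer, and out-degree $b$. Let $G$ be a path through all the layers, with any law; this is a model of a deformable contour. Dynamic programming detects the presence of a path with $O(LNb)$ gates. It has no misses and its false alarm probability is at most $N(bp)^L$, although there may be $Nb^L$ poses.

**2.3. Parameters.** In sections 3–5 we fix $s\ge2$, $0<\varepsilon\le1/2$, and $0<q<p\le1$. We put $\lambda=\ln(s/\varepsilon)$ and $K=p/q=q^{-\gamma}$, and we assume
$$K\ge c_0\lambda^2\tag{1}$$
for a large absolute constant $c_0$. Let
$$w=4+\Big\lceil\frac{4\lambda}{\ln K}\Big\rceil,\qquad k=2w,\qquad \eta=\frac{\varepsilon}{8s},\qquad \zeta=\eta^2K^{-w}.$$
Since $w\ln K\le5\ln K+4\lambda$, we have $\ln(k/\zeta)=O(\lambda+\ln K)$. We can therefore choose $c_0$ so that (1) implies
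$$\sqrt K\ge192\log_2(k/\zeta).\tag{2}$$
In particular, $\sqrt K\ge16w$ and $\sqrt K\ge18\lambda$. The definition of $w$ also gives
$$K^{w/2}\ge\frac{K^2s^2}{\varepsilon^2}\ge\frac K{\varepsilon\eta},\qquad q^{-w}\le q^{-5}(s/\varepsilon)^{4/\gamma}.\tag{3}$$

## 3. Suspicious products.

In this section $u=p/2$ and $r=q\sqrt K$.

**3.1. Spread sets.** We use the following form of the results of [2], [16], [25], [23], which is due to Bell [5, Theorem 3]. Call a family $\mathcal H$ of sets *$\rho$-small* if there is a family $\mathcal U$ with $\sum_{U\in\mathcal U}\rho^{|U|}\le1/2$ such that each member of $\mathcal H$ contains a member of $\mathcal U$. Suppose that $\mathcal H$ is not $\rho$-small, that its members have size at most $k$, and that $48\rho\log_2(k/\zeta)\le u\le1$. Then $W_u$ contains a member of $\mathcal H$ with probability at least $1-\zeta$.

LEMMA 3.1 (spread lemma). *Let $S$ be a random set of size at most $k$ with $\mathbf P(U\subset S)\le(2r)^{|U|}$ for all $U$. Then, with probability at least $1-\zeta$, $W_u$ contains a set in the support of $S$.*

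*Proof.* If every value of $S$ contains a member of $\mathcal U$, then $1\le\sum_{U\in\mathcal U}(2r)^{|U|}$. So the support is not $2r$-small. The condition $96r\log_2(k/\zeta)\le u$ is (2). ∎

**3.2. Pruning of scores.** We approximate each gate by a function of the following kind.

DEFINITION 3.2 (score). *A score of width $j$ is a function*
$$f(I)=\max\{t:\ (T,t)\in\mathcal L,\ T\subset I\},$$
*where $\mathcal L$ is a finite list of pairs with $|T|\le j$ and $t\in\mathbb R$, at least one of which has $T=\emptyset$.*

Scores are nondecreasing. Constants and elementary features are scores of width $1$. If $f_1,f_2$ have width $w$ and $\varphi$ is nondecreasing, then $\varphi(f_1,f_2)$ is a score of width $k=2w$, whose list consists of the buddings $(T_1\cup T_2,\varphi(t_1,t_2))$. We now bring the width back to $w$.

PROPOSITION 3.3 (pruning). *Let $B\le K/\varepsilon$, and let $\mu$ be a law on patterns such that*
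$$\mu(T\subset G)\le Bq^{|T|}\qquad\text{whenever }1\le|T|\le k.\tag{4}$$
*For every score $f$ of width $k$ there is a score $\tilde f$ of width $w$ with*
$$\mu\big(\tilde f(G)<f(G)\big)\le\eta,\qquad\mathbf P\big(\tilde f(W_u)>f(W_u)\big)\le\eta.$$

*Proof.* For each $G$ choose $S(G)\subset G$ with $|S(G)|\le k$ and $f(S(G))=f(G)$. We build the list of $\tilde f$ one pair at a time, starting from $(\emptyset,f(\emptyset))$. Let $D$ be the set of patterns not yet treated, which initially contains all patterns.

As long as $\mu(D)>\eta$, choose $T$ maximizing
$$r^{-|T|}\,\mu(G\in D,\ T\subset S(G)),$$
and let $E=\{G\in D:T\subset S(G)\}$. Comparison with the empty set gives
$$\mu(E)\ge r^{|T|}\mu(D)>\eta r^{|T|}.\tag{5}$$
In particular $|T|\le k$. If $T\ne\emptyset$, then (4) and (5) give $K^{|T|/2}<B/\eta$, so that $|T|\le w$ by (3). By maximality, $\mu(U\subset S(G)\mid E)\le r^{|U|}$ for every $U$ disjoint from $T$.

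Let $t$ be a median of $f(G)$ given $E$. The sets
$$E^+=E\cap\{f\ge t\},\qquad E^-=E\cap\{f\le t\}$$
both have mass at least $\mu(E)/2$. Given $E^+$, the set $S(G)\setminus T$ satisfies the hypothesis of Lemma 3.1. If $W_u$ contains one of its values, then $f(T\cup W_u)\ge t$. Hence
$$\mathbf P\big(T\subset W_u,\ f(W_u)<t\big)=u^{|T|}\,\mathbf P\big(f(T\cup W_u)<t\big)\le u^{|T|}\zeta.\tag{6}$$
We add $(T,t)$ to the list and remove $E^-$ from $D$. Each removed pattern contains $T$, and thus satisfies $\tilde f(G)\ge t\ge f(G)$.

By (5), such a step multiplies $\mu(D)$ by at most $1-r^{|T|}/2$. The construction therefore ends, and the first assertion follows. Since $\mu(D)>\eta$ before the last step, the chosen sets, counted with repetitions, satisfy
$$\sum r^{|T|}\le1+2\ln(1/\eta)\le2/\eta.$$
Finally, $\tilde f(W_u)>f(W_u)$ requires one of the events in (6). As $1\le u/r\le\sqrt K$, their total probability is at most $K^{w/2}(2/\eta)\zeta\le\eta$. ∎

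**3.3. Existence of a suspicious product.**

THEOREM 3.4. *Let $C$ be a monotone network of size at most $s$ with $\beta=\mathbf P(C(W_u)=1)\le1-\varepsilon/2$. For every law $\mu$ supported by $\{C=1\}$, there is a set $T$ with $1\le|T|\le k$ and*
$$\mu(T\subset G)>Bq^{|T|},\qquad\text{where}\quad B=\frac{\sqrt K}{2\beta+\varepsilon}.$$

*Proof.* Assume the contrary, so that (4) holds; note that $B\le K/\varepsilon$. Define scores $\tilde g_j$ of width $w$ by induction. Constants and elementary features are kept. If $g_j=\varphi_j(g_a,g_b)$, let $\tilde g_j$ be the result of pruning $\varphi_j(\tilde g_a,\tilde g_b)$.

The $\varphi_j$ are nondecreasing. So $\tilde g_j(G)\ge g_j(G)$ for all $j$ outside a set of $\mu$-measure $s\eta=\varepsilon/8$. Likewise $\tilde g_j(W_u)\le g_j(W_u)$ for all $j$ outside an event of probability $\varepsilon/8$. Let $\mathcal T$ be the family of sets which occur in the list of $\tilde g_s$ with a value $t\ge1$. Then $G$ contains a member of $\mathcal T$ with $\mu$-probability at least $1/2$, while
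$$\pi:=\mathbf P(W_u\text{ contains a member of }\mathcal T)\le\beta+\varepsilon/8.\tag{7}$$
Draw $G$ from $\mu$ conditioned to contain a member of $\mathcal T$, and let $S$ be such a member. We have $|S|\le w$, and $\mathbf P(U\subset S)\le2Bq^{|U|}$ for $U\ne\emptyset$.

If $\beta\ge1/2$, then $B\le\sqrt K$ and Lemma 3.1 applies to $S$. Thus $\pi\ge1-\zeta>\beta+\varepsilon/8$, which contradicts (7).

If $\beta<1/2$, put $z=2\beta+\varepsilon<3/2$ and
$$\Lambda=\sum_T\mathbf P(S=T)\,u^{-|T|}X^T(W_u).$$
Then $\mathbb E\Lambda=1$. Let $S'$ be an independent copy of $S$. Summing over the possible nonempty values of $S\cap S'$, we get
$$\mathbb E\Lambda^2=\mathbb E\,u^{-|S\cap S'|}\le1+2B\big((1+2/K)^w-1\big)\le1+\frac{8Bw}K\le1+\frac1{2z}.$$
The Cauchy–Schwarz inequality gives
$$\pi\ge\mathbf P(\Lambda>0)\ge\frac{2z}{2z+1}>\frac z2=\beta+\frac\varepsilon2,$$
and (7) is contradicted again. ∎

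*Remark 3.5 (need for a logarithm).* Take $\lceil e^{3K}\rceil$ disjoint blocks of $\lceil2/q\rceil$ features, and let $C$ check that every block has an active feature. Then $\beta\le1/e$ and $s=O(e^{3K}/q)$. If $G$ picks one feature uniformly and independently in each block, then $\mu(T\subset G)\le(q/2)^{|T|}$ for all $T$. A statement like Theorem 3.4 therefore requires $K$ to be at least of order $\ln(sq)$.

## 4. Search for products.

Fix a classifier $h$, not necessarily monotone, and put $\psi=1-h$. Define
$$m(T)=\mathbb E\big[\psi(I^+)\,\mathbb 1_{T\subset G}\big].$$
This is the probability that the object is missed and that its clean pattern contains $T$. It decreases when $T$ grows. We will use the parameters
$$\tau=\frac{\varepsilon q^k}{16},\qquad\kappa=\ln\frac4\tau,\qquad\theta=36k\kappa,\qquad M=\Big\lceil\frac{256\,(2\theta)^k}{\varepsilon\tau^3}\Big\rceil.$$

**4.1. Elimination of the clutter.** The pattern is not observed, and conditioning on a miss destroys the independence of the clutter. Nevertheless $m(T)$ can be estimated without bias. Put
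$$Y^i=\frac{X^i-q}{1-q},\qquad Y^T=\prod_{i\in T}Y^i.$$
Since $q\le1/2$, we have $|Y^T|\le1$. Given $G$, the variables $Y^i(I^+)$ are independent. They equal $1$ for $i\in G$ and are centered for $i\notin G$.

PROPOSITION 4.1 (clean frequencies). *For every $T$,*
$$m(T)=\mathbb E\big[\psi(I^+\cup T)\,Y^T(I^+)\big].\tag{8}$$

*Proof.* Condition on $G$. The first factor depends only on the coordinates outside $T$, and the second only on those in $T$. The second has mean $\mathbb 1_{T\subset G}$. When $T\subset G$, we have $I^+\cup T=I^+$. ∎

**4.2. Growth of the forest.** Let $\hat m$ be the empirical version of (8). For the rest of this section assume that
$$|\hat m(T)-m(T)|\le\tau\qquad\text{for all }|T|\le k.\tag{9}$$

DEFINITION 4.2 (search). *Start from the empty set. Whenever a set $T$ with $|T|<k$ is reached, examine its buddings $T\cup\{i\}$ with $i$ larger than every element of $T$. Keep those with $\hat m(T\cup\{i\})\ge2\tau$ and continue from them. Let $F$ be the forest of nonempty sets kept. The search is interrupted, and is called saturated, as soon as $|F|=M$. If it ends with $|F|<M$, it is called complete.*

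At most $Md$ sets are examined. By (9),
$$m(T)\ge\hat m(T)/2\ge\tau\qquad\text{for }T\in F.\tag{10}$$
Since $m$ is decreasing, a complete search keeps every $T$ with $1\le|T|\le k$ and $m(T)\ge3\tau$.

*Remark 4.3 (reversible search).* A reversible jump process in the spirit of [17] can do this exploration. From $T$, draw $i$ uniformly in $[d]$. Bud if Definition 4.2 keeps $T\cup\{i\}$ as a budding of $T$, cut $i$ if $i=\max T$, and otherwise stay. This is a symmetric walk on a tree. Suppose that $j$ vertices have been visited and that some vertex has not. Each visited vertex is then within distance $j$ of a new one. By the effective resistance formula [22, Chapter 2], it is occupied at most $dj$ times on average before the next discovery. The forest is therefore found in $O(dM^3)$ steps on average.

**4.3. Saturated forests.** A saturated forest need not contain any suspicious product. We show that it provides a test anyway. Let $N_F(G)$ be the number of members of $F$ contained in $G$. It is the conditional mean of $\sum_{T\in F}Y^T(I^+)$, but this sum need not be concentrated. We therefore use all its derivatives as well:
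$$S_U=\sum_{T\in F,\ T\supset U}Y^{T\setminus U},\qquad Q_F=\sum_US_U^2.$$
Only subsets $U$ of members of $F$ contribute. The idea of comparing successive derivatives is borrowed from the study of polynomial threshold functions; see, for instance, [20].

We need the inequality of Bonami [7]: for independent uniform signs $\xi_i$, real coefficients $c_V$, and $\kappa\ge2$,
$$\Big\|\sum_Vc_V\prod_{i\in V}\xi_i\Big\|_\kappa^2\le\sum_V(\kappa-1)^{|V|}c_V^2.\tag{11}$$
It remains true for independent centered variables with values in $[-1,1]$. Indeed, round each of them independently to a sign with the same conditional mean, and apply Jensen's inequality.

LEMMA 4.4 (quadratic statistic). *Let $F$ consist of $M$ distinct sets of size at most $k$. Then $\mathbb EQ_F(W_q)\le2^kM$, and for every fixed $G$,*
$$\mathbf P\Big(Q_F(G\cup W_q)<\frac{N_F(G)^2}{4\theta^k}\Big)\le\frac\tau4.$$

*Proof.* Under $W_q$, the $Y^V$ are orthogonal and have second moments at most $1$. Hence $\mathbb ES_U^2\le\#\{T\in F:T\supset U\}$. Summing over $U$ gives the first assertion.

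Now fix $G$ with $N_F(G)>0$. In what follows $U$ and $V$ range over sets disjoint from $G$. Let $c_V=\#\{T\in F:T\setminus G=V\}$, so that $c_\emptyset=N_F(G)$. On the signal $G\cup W_q$,
$$S_U=\sum_{V\supset U}c_VY^{V\setminus U}.$$
Put $v_j=\sum_{|V|=j}c_V^2$, and choose $j\in\{0,\dots,k\}$ maximizing $\theta^jv_j$. Then
$$v_j\ge\theta^{-k}N_F(G)^2,\qquad v_{j+i}\le\theta^{-i}v_j\quad(i\ge1).$$
Let $Z=\sum_{|U|=j}(S_U-c_U)^2$. The triangle inequality and (11) give
$$\|Z\|_{\kappa/2}\le\sum_{|U|=j}\|S_U-c_U\|_\kappa^2\le\sum_{i=1}^{k-j}(\kappa-1)^i\binom{j+i}{i}v_{j+i}\le v_j\sum_{i\ge1}\Big(\frac{\kappa k}\theta\Big)^i=\frac{v_j}{35}.$$
By Markov's inequality,
$$\mathbf P(Z\ge v_j/4)\le(4/35)^{\kappa/2}\le e^{-\kappa}=\tau/4.$$
Outside this event, $\sqrt{Q_F}\ge\sqrt{v_j}-\sqrt Z\ge\sqrt{v_j}/2$. ∎

PROPOSITION 4.5 (test of a saturated forest). *Suppose that the search is saturated, and let $h_F$ be the indicator of $Q_F\ge\tau^2M^2/(16\theta^k)$. Then*
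$$\mathbf P\big(h(I^+)=0,\ h_F(I^+)=1\big)\ge\frac\tau4,\qquad\mathbf P\big(h_F(W_q)=1\big)\le\frac{\varepsilon\tau}{16}.$$

*Proof.* By (10), $\mathbb E[\psi(I^+)N_F(G)]\ge\tau M$. Since $N_F\le M$, it follows that
$$\mathbf P\big(h(I^+)=0,\ N_F(G)\ge\tau M/2\big)\ge\tau/2.$$
By Lemma 4.4, the probability that $N_F(G)\ge\tau M/2$ and $h_F(I^+)=0$ is at most $\tau/4$. This proves the first bound. For the second, Markov's inequality gives $16(2\theta)^k/(\tau^2M)\le\varepsilon\tau/16$. ∎

## 5. The learning algorithm.

**5.1. Description.** The inputs are $q,p,s,\varepsilon$ and a confidence parameter $\delta\in(0,1/2]$. The classifier accepts a signal when at least one of its tests does. Put
$$J=\lceil4/\tau\rceil+1,\qquad n=\big\lceil2\tau^{-2}\ln\big(2J(d+1)^k/\delta\big)\big\rceil.$$
Start with no test, so that $h=0$, and perform at most $J$ rounds of the following scheme.

1. Draw $n$ new examples. Run the search of Definition 4.2 for the current $h$, computing $\hat m$ from these examples as needed.
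2. If the search is saturated, add the test $h_F$.
3. If it is complete and some $T\in F$ has $\hat m(T)\ge2q^{|T|}$, add the product $X^T$, $T\in F$, which maximizes $\hat m(T)/q^{|T|}$.
4. Otherwise, stop.

**5.2. Risk and running time.**

THEOREM 5.1 (competition with all monotone networks). *Assume (1). For every law $\nu$, with probability at least $1-\delta$, the algorithm returns a classifier $h$ such that*
$$\mathcal R_q(h)\le\mathrm{opt}_p(s)+\varepsilon.$$
*It uses at most $A\ln(d/\delta)$ examples and $Ad\ln(d/\delta)$ arithmetic operations, where*
$$A=q^{-O(1)}(s/\varepsilon)^{O(1/\gamma)}$$
*and the implied constants are absolute.*

We first replace the benchmark by a network which acts on clean patterns. We then bound the false alarms of each round in terms of its progress, add up these bounds as for the greedy covering algorithm [13], and count the operations.

*Proof. Step 1: clean patterns.* Let $C_0$ attain $\mathrm{opt}_p(s)$. For a fixed set $Z$, the map $C_Z(I)=C_0(I\cup Z)$ is a monotone network of size at most $s$. Let $Z$ have the law of $W_q$, independently of $G$ and $W_u$. Then $Z\cup W_u$ is an independent sample of density at most $q+u\le p$. By monotonicity, the mean over $Z$ of
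$$\nu(C_Z(G)=0)+\mathbf P(C_Z(W_u)=1\mid Z)$$
is at most $\mathcal R_p(C_0)$. We can thus fix a network $C$ of size at most $s$ such that
$$\alpha+\beta\le\mathrm{opt}_p(s),\qquad\alpha=\nu(C(G)=0),\quad\beta=\mathbf P(C(W_u)=1).$$

*Step 2: progress of a round.* The examples of a round are independent of the current classifier. By Hoeffding's inequality and a union bound, (9) holds in all rounds with probability at least $1-\delta$. We work on this event.

Let $a=\mathbf P(h(I^+)=0)$ be the current miss probability, and let $\Delta$ be its decrease during the round. If $h_F$ is added, Proposition 4.5 shows that $\Delta\ge\tau/4$ and that the false alarm probability of $h_F$ is at most $\varepsilon\Delta/4$. All these tests together therefore contribute at most $\varepsilon/4$ to the false alarms. If a product $X^T$ is added, its false alarm probability is $q^{|T|}$, and (10) gives
$$\Delta\ge m(T)\ge\hat m(T)/2\ge\max(\tau,q^{|T|}).\tag{12}$$
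Thus every round which adds a test has $\Delta\ge\tau/4$, and the algorithm stops by rule 4 within $J$ rounds. If $a_f$ is the final miss probability, then
$$\mathcal R_q(h)\le a_f+\sum_{X^T\text{ added}}q^{|T|}+\frac\varepsilon4.\tag{13}$$
By (12), the right side is at most $1+\varepsilon/4$. This settles the case $\beta>1-\varepsilon/2$, and we now assume $\beta\le1-\varepsilon/2$.

*Step 3: price of a product.* Let $B$ be as in Theorem 3.4. Put $x=a-\alpha$ and $x_*=\max(\varepsilon/4,3/B)$, and note that $B\ge3$ and $x_*\le1$. Consider a round in which $x\ge x_*$ and the search is complete. The measure
$$C(G)\,\mathbb E[\psi(I^+)\mid G]\,\nu(dG)$$
is supported by $\{C=1\}$ and has mass at least $x$. Theorem 3.4, applied to its normalization, gives a set $T_*$ with $1\le|T_*|\le k$ and
$$m(T_*)\ge xBq^{|T_*|}\ge\varepsilon q^k/4=4\tau.$$
Hence $T_*\in F$, and
$$\hat m(T_*)\ge\tfrac34xBq^{|T_*|}\ge2q^{|T_*|}.$$
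So the algorithm does not stop. By the choice made in rule 3 and by (12), the product it adds satisfies
$$q^{|T|}\le\frac{4\hat m(T)}{3xB}\le\frac{3\Delta}{xB}.\tag{14}$$
Since the algorithm stops only after a complete search, $x_f=a_f-\alpha$ is smaller than $x_*$.

*Step 4: summation.* Let $\chi(y)=1$ for $y<x_*$ and $\chi(y)=3/(yB)$ for $y\ge x_*$. This function is positive and nonincreasing. By (12) and (14), each added product satisfies
$$q^{|T|}\le\chi(x)\Delta\le\int_{x-\Delta}^x\chi(y)\,dy.$$
These intervals have disjoint interiors and lie in $[x_f,1]$. From (13),
$$\mathcal R_q(h)\le\alpha+x_f+\int_{x_f}^1\chi(y)\,dy+\frac\varepsilon4=\alpha+x_*+\frac3B\ln\frac1{x_*}+\frac\varepsilon4.$$
We have $x_*\le\varepsilon/4+3/B$ and $1+\ln(1/x_*)\le1+\ln(4/\varepsilon)\le3\lambda$. Since $\sqrt K\ge18\lambda$,
$$\mathcal R_q(h)\le\alpha+\frac\varepsilon2+\frac{9\lambda(2\beta+\varepsilon)}{\sqrt K}\le\alpha+\beta+\varepsilon.$$

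*Step 5: cost.* One evaluation of $h$ takes $O(Jk2^kM)$ operations. The algorithm uses at most $Jn$ examples and $JnMd$ evaluations. By (1)–(3), the numbers $k$ and $\lambda$ are at most $K\le1/q$, and $1/\varepsilon\le q^{-k}$. Thus $\theta=q^{-O(1)}$, and $1/\tau$, $J$, and $M$ are all $q^{-O(k)}$. The second inequality of (3) concludes the proof. ∎

The quadratic tests serve only to shorten the search. Without them we obtain a classifier of exactly the form used in [17], a linear rule on a forest of products.

COROLLARY 5.2 (products are sufficient). *Assume (1). For every $\nu$ there is a forest $F$ of at most $q^{-O(1)}(s/\varepsilon)^{O(1/\gamma)}$ products, each of order at most $k$, such that the rule $\sum_{T\in F}X^T\ge1$ has risk at most $\mathrm{opt}_p(s)+\varepsilon$.*

*Proof.* Run the algorithm with $\hat m=m$ and $M=\infty$. Steps 1–4 are unchanged and only products are added. By (12), there are at most $1/\tau$ of them. ∎

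## 6. Optimality of the exponent.

We now drop assumption (1). The following bound holds whatever the computing power of the learner, and even if it is shown the clean patterns of its examples.

THEOREM 6.1 (lower bound). *Let $b\ge2$ and $L\ge1$ be integers, and let $q=1/b\le p<1$ and $K=p/q$. There are integers $d\le s=O(b^4L^7K^{2L})$ with the following property. For every learner using $n$ examples, where $1\le n\le p^{-L}/600$, there is a law $\nu$ such that*
$$\mathrm{opt}_p(s)\le0.1\qquad\text{and}\qquad\mathbb E\,\mathcal R_q(h)\ge0.8.$$

The patterns will be contours taken from a long list of templates. We show that a random contour is invisible in the clutter, and then that a small network can store the whole list.

*Proof. Step 1: contours.* Let $\ell$ be the least integer with $N=b^\ell\ge50L^2$, so that $N\le50bL^2$. The features are the pairs made of a position in $[L]$ and a word of length $\ell+1$ on $\{0,\dots,b-1\}$. Thus $d=LbN$. To a word $\sigma$ of length $L+\ell$ associate the pattern
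$$G(\sigma)=\{(t,\sigma_t\dots\sigma_{t+\ell}):\ 1\le t\le L\}.$$
Let $\bar P$ be the law of $G(\sigma)\cup W_q$ for a uniform $\sigma$. The second moment of its likelihood ratio with respect to $W_q$ is $\mathbb E\,b^{|G(\sigma)\cap G(\sigma')|}$, where $\sigma'$ is an independent copy of $\sigma$.

A maximal interval of length $j>\ell$ on which the two words agree contributes $j-\ell$ to the exponent. They agree on a given interval of length $j$ with probability $b^{-j}$, independently for disjoint intervals. There are at most $L^2$ intervals of length greater than $\ell$. Summing over families of disjoint intervals, we get
$$\mathbb E\,b^{|G(\sigma)\cap G(\sigma')|}\le(1+1/N)^{L^2}\le e^{1/50}.$$
The total variation distance between $\bar P$ and the law of $W_q$ is therefore at most $\frac12(e^{1/50}-1)^{1/2}<0.1$.

*Step 2: templates.* Draw $n_0=\lfloor p^{-L}/30\rfloor$ independent uniform words, called templates. Let $\nu$ choose an index uniformly and return the pattern of that template. We have $n\le n_0/10$, so the index of a test object is absent from the training set with probability at least $0.9$. Given this event, the test signal has law $\bar P$ and is independent of $h$. By Step 1, the risk averaged over the templates is at least $0.9\cdot0.9$. Fix templates for which $\mathbb E\mathcal R_q(h)\ge0.8$.

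*Step 3: a detector.* Let $\mathcal P(I)=\{\sigma:G(\sigma)\subset I\}$. The set $\mathcal P(W_p)$ contains a template with probability at most $n_0p^L\le1/30$. Its mean size is $NK^L$, so its size exceeds $Z_0=30NK^L$ with probability at most $1/30$.

Put $H=\lceil15Z_0^2\rceil$. Define the *key* of $\sigma$ as $\sum_t\omega_t(\sigma_t)\bmod H$, where the values $\omega_t(j)$ are independent and uniform modulo $H$. Two distinct words have the same key with probability $1/H$. We can therefore fix the $\omega_t$ so that $\mathcal P(W_p)$ contains two words with the same key with probability at most $1/30+Z_0^2/(2H)\le2/30$.

Let $C(I)=1$ if $\mathcal P(I)$ contains a template or two distinct words with the same key, and $C(I)=0$ otherwise. This detector has no misses, and $\mathcal R_p(C)\le0.1$.

*Step 4: its size.* Put $D=b^{L+\ell}$ and $\langle\sigma\rangle=\sum_t\sigma_tb^{t-1}$. For each key $z$, let $y_z^+(I)$ and $y_z^-(I)$ be the maxima of $1+\langle\sigma\rangle$ and of $D-\langle\sigma\rangle$ over the words of $\mathcal P(I)$ with key $z$. An empty maximum is $0$.

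Both objectives equal $1$ plus a sum of nonnegative contributions of the letters. Hence all the $y_z^\pm$ are computed by dynamic programming, where a state consists of the position, the last $\ell$ letters, and the partial key. The initial values are constants. A transition uses a maximum and a gate
$$(y,x)\longmapsto(y+c)\,\mathbb 1_{y>0,\ x>0},\qquad c\ge0,$$
where $x$ is the feature of the current window. These gates are nondecreasing, and there are $O(LbNH)$ of them.

The sum $y_z^++y_z^-$ is $0$ if no word of $\mathcal P(I)$ has key $z$. It equals $D+1$ if exactly one does, and it exceeds $D+1$ if several do. We now use a device of Rosenbloom [27]. Let $\varphi(y^+,y^-)=1$ if $y^++y^->D+1$, or if $y^++y^-=D+1$ and $y^+-1=\langle\sigma\rangle$ for a template $\sigma$. Let $\varphi=0$ otherwise. This function is nondecreasing, because distinct points of the line $y^++y^-=D+1$ are not comparable. Finally,
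$$C=\max_z\varphi(y_z^+,y_z^-),$$
and the total size is $O(LbNH)=O(b^4L^7K^{2L})$. ∎

COROLLARY 6.2. *Let $s$ be large, let $1/q$ be an integer in $[2,s^{1/16}]$, and let $p=q^{1-\gamma}$ with $0\le\gamma<1$. Consider a learner which meets the risk bound of Theorem 5.1 with $\varepsilon=\delta=0.1$, for all $d\le s$ and all $\nu$.*

1. *If $p\ge2q$, it needs at least $s^{(1-\gamma)/(5\gamma)}/600$ examples.*
2. *If $p=q$, it needs at least $2^{\lfloor s^{1/32}\rfloor}/600$ examples.*

*Proof.* When $\mathrm{opt}_p(s)\le0.1$, such a learner has expected risk at most $0.4$. Apply Theorem 6.1 with $L=\lfloor\ln s/(4\ln K)\rfloor$ in the first case and $L=\lfloor s^{1/32}\rfloor$ in the second. In both cases $b^4L^7K^{2L}\le s^{31/32}$, so the network has size at most $s$. In the first case $K\le s^{1/16}$, whence $L\ge\ln s/(5\ln K)$, and $\ln(1/p)/\ln K=(1-\gamma)/\gamma$. In the second case $p^{-L}\ge2^L$. ∎

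When both Theorem 5.1 and Corollary 6.2 apply and $\gamma\le1/2$, the optimal number of examples and the optimal running time are thus both $s^{\Theta(1/\gamma)}$.

## 7. Conclusion.

In sparse independent clutter, budding finds in polynomial time a detector as good as any monotone hierarchy which has a fixed margin $\gamma$. Neither the depth of the hierarchy nor the number of poses enters the bound. The uncontrolled growth of the feature set, which [17] points out in earlier constructions, is avoided because a forest which reaches the size $M$ is already a useful test. The margin determines the complexity of the problem up to a constant in the exponent.

Three questions remain. First, we have no upper bound when $1<p/q<c_0\ln^2(s/\varepsilon)$, a range which includes dense clutter such as that of the synthetic experiment of [17]. Remark 3.5 shows that individual suspicious products do not suffice when $p/q$ is bounded. Second, the edges of natural backgrounds are dependent, whereas our proofs use independence throughout. Third, our search is driven by the frequencies (8). We do not know whether the Metropolis dynamics of [17], with its own energy, has a comparable running time.
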